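# Short Proofs of Stability and Delay Bounds for Biased Max-Weight Scheduling with Switching Overhead

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give short proofs of the main theorems of Hsieh, Hou and Liu on Biased Max-Weight scheduling. The setting is a slotted system of parallel queues with bounded i.i.d. arrivals and services, where each change of schedule costs a fixed number of slots. The policy is throughput-optimal for every bias exponent $\alpha\in(0,1)$. When one queue is served at a time, we show for every $\alpha\in[0,1)$ that the mean steady-state queue length is at most $(B/\epsilon)^{1/(1-\alpha)}$. Here $1-\epsilon$ is the utilization, and $B$ depends on neither $\epsilon$ nor $\alpha$. This implies their heavy-traffic bound, and at $\alpha=0$ it gives the order $1/\epsilon$ itself. The proofs combine one sample-path inequality with the one-slot drift of a square. They also cover the waiting-time version of the policy, for independent arrival streams with bounded i.i.d. inter-arrival times.

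## 1 Introduction

A server often loses time when it changes what it is serving. An antenna must be steered, an intersection must be cleared, and a machine must be set up. A scheduler for such a system has to switch rarely enough to preserve capacity, yet often enough to keep the queues short.

Without overhead, the Max-Weight policy of Tassiulas and Ephremides [2] is throughput-optimal, and Eryilmaz and Srikant [3] derive its heavy-traffic queue length by a drift argument. With overhead, Max-Weight can be unstable. Stabilizing alternatives include the cone and batch policies of Armony and Bambos [4], the adaptive policies of Çelik et al. [5], and the hysteresis policies of Wang and Javidi [6]. Wang, Maguluri and Javidi [7] study hysteresis in heavy traffic through state space collapse and the mean duration of a schedule. For a deterministic machine with set-up times, Perkins and Kumar [8] bound the workload by exploiting the fact that large backlogs produce long runs.

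Hsieh, Hou and Liu [1] introduce the Biased Max-Weight (BMW) policy, which switches only when another schedule beats the current one by a factor governed by an exponent $\alpha$. Their Theorem 1 states that the queue-length version, Q-BMW, is throughput-optimal. Their Theorem 2 states that, when one queue is served at a time, the $(1-\alpha)$-th moment of the total queue length is $O(1/\epsilon)$. Their Theorems 4 and 5 are the analogues for the waiting-time version, W-BMW.

The stability proof in [1] uses a multi-slot drift over an auxiliary window. The delay proof uses an almost sure bound on the mean time between switches, the functional law of the iterated logarithm, ergodic averages over switching times, and a transfer from switching times to arbitrary slots. Both arguments are then repeated for W-BMW.

In this paper, we prove all four theorems without these tools. The main step, Lemma 2, charges each switch to the interval that precedes it. On every sample path, the backlog summed over the slots lost to switching is at most a constant times the sum of $(1+\text{backlog})^\alpha$ over all slots. Inserting this into a one-slot drift inequality gives the delay bound in a few lines. One further estimate gives throughput-optimality for general schedules. Both bounds hold for every time horizon and every load below capacity.

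Several ingredients are borrowed. The first estimate in Lemma 2, that a large weight gap takes long to build up, is the idea of [1, Lemma 3] and also appears in [6]. Hsieh et al. [9] bound a similar switching cost over superframes that are built into their policy. Lemma 1 is Kingman's second-moment argument [10], applied to the workload as in [3]. Our weights for the two quadratic drifts are those of [1], and drift analysis of head-of-line waiting times goes back at least to McKeown et al. [11]. What we add is the slot-by-slot form of the charging inequality and the short route it opens. The only external results we use are textbook facts of probability.

Sections 2 and 3 contain the model and preliminaries. Section 4 proves throughput-optimality and Section 5 proves the queue length bound. Section 6 treats W-BMW, and Section 7 concludes.

## 2 Notation and System Models

### 2.1 Network Model

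There are $N$ queues and a set $\mathcal I\subset\{0,1\}^N$ of maximal feasible schedules. The server switches at times $0=t_0<t_1<\cdots$, possibly finitely many. The $k$-th *interval* is $[t_k,t_{k+1})$, and its length is $T_k$. The schedule $\mathbf I(t)\in\mathcal I$ is constant on each interval.

A switch costs $T_s\ge1$ slots. We put $M(t)=0$ if slot $t$ is lost to switching and $M(t)=1$ otherwise. Thus $M(t)=0$ only in the first $T_s$ slots of an interval.

### 2.2 Traffic Model

In slot $t$, queue $i$ receives $A_i(t)\le A_{\max}$ jobs and has potential service $S_i(t)\le S_{\max}$. These are nonnegative integers with positive means $\lambda_i$ and $\mu_i$, and the vectors $(\mathbf A(t),\mathbf S(t))$ are i.i.d. over time. The server chooses $\mathbf I(t)$ without seeing them. Let $\rho_i=\lambda_i/\mu_i$.

### 2.3 Queue Dynamics

As in [1], $\mathbf Q(0)=\mathbf 0$ and
$$Q_i(t+1)=Q_i(t)-\hat S_i(t)+A_i(t),\qquad \hat S_i(t)=\min\{Q_i(t),\,M(t)I_i(t)S_i(t)\}.$$
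Let $\mathcal F_t$ be the history up to and including the decision at the start of slot $t$. We write $|\cdot|$ for the $\ell^1$ norm and $\Delta Z(t)=Z(t+1)-Z(t)$.

Let $\mathbf X(t)$ be the vector on which the policy bases its decisions. Until Section 6, $\mathbf X=\mathbf Q$. With $D=N\max\{A_{\max},S_{\max}\}$ and $w_i=1/\mu_i$, we have
$$|\Delta\mathbf X(t)|\le D,\qquad w_i\,\mathbb E[\Delta X_i(t)\mid\mathcal F_t]\le\rho_i-M(t)I_i(t)\mathbb 1\{X_i(t)\ge D\},\tag{1}$$
because a queue with at least $D$ jobs uses all the service offered to it. We abbreviate
$$x(t)=|\mathbf X(t)|,\qquad m(t)=\max_{\mathbf I\in\mathcal I}\mathbf I\cdot\mathbf X(t).$$

## 3 Preliminaries

### 3.1 Capacity Region

For a horizon $T\ge1$ and a process $Z$, put
$$\langle Z\rangle=\frac1T\sum_{t=0}^{T-1}\mathbb E[Z(t)],\qquad\text{and let}\qquad u=1+\langle x\rangle .$$
Since $x(t)\le Dt$, the number $u$ is finite.

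The system is *strongly stable* if $\limsup_{T\to\infty}\langle|\mathbf Q|\rangle<\infty$. The *capacity region* is the closure of the set of $\boldsymbol\lambda$ for which some policy is strongly stable. A policy is *throughput-optimal* if it is strongly stable throughout the interior of that region. Define the utilization
$$\beta^*=\min\Big\{\sum_{\mathbf I\in\mathcal I}\beta_{\mathbf I}:\ \beta_{\mathbf I}\ge0,\ \sum_{\mathbf I\in\mathcal I}\beta_{\mathbf I}\mathbf I\ge\boldsymbol\rho\Big\},\qquad\epsilon=1-\beta^*.$$

Interior points have $\epsilon>0$. Indeed, under any policy, $\mathbb E[Q_i(T)]/T\ge\lambda_i-\mu_i\langle I_i\rangle-o(1)$. Under strong stability the left side tends to zero along a subsequence, simultaneously for all $i$. Hence $\boldsymbol\rho$ is dominated by a convex combination of schedules, and $\beta^*\le1$. By homogeneity, $\beta^*<1$ in the interior.

From now on we assume $\epsilon>0$. In particular, every queue belongs to some schedule, and
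$$\boldsymbol\rho\cdot\mathbf X\le(1-\epsilon)m,\qquad\rho_i\le1-\epsilon,\qquad m\le x\le Nm.\tag{2}$$

### 3.2 A One-Slot Drift Inequality

**Lemma 1.** *Let $Z\ge0$ and $r$ be adapted processes, with $Z(0)=0$ and $r$ bounded. Suppose that $Z(t+1)\le(Z(t)+\delta(t))^+$, where $|\delta(t)|\le d$, and that $\mathbb E[\delta(t)\mid\mathcal F_t]\le-r(t)$ whenever $Z(t)>0$. Then $\langle Zr\rangle\le d^2/2$.*

*Proof.* Squaring gives $\mathbb E[Z(t+1)^2]\le\mathbb E[Z(t)^2]-2\,\mathbb E[Z(t)r(t)]+d^2$. Sum over $t<T$. ∎

## 4 Throughput-Optimality of Q-BMW

### 4.1 Scheduling Policy

Fix $\alpha\in[0,1)$. For $t$ in the $k$-th interval, let
$$y(t)=x(t_k),\qquad F(t)=\max\{1,y(t)\}^\alpha .$$

**BMW policy [1].** The server keeps the schedule $\mathbf I(t_k)$ until it finds, at the start of a slot $t>t_k$, that
$$\Big(1+\frac{T_s}{F(t_k)}\Big)\,\mathbf I(t_k)\cdot\mathbf X(t)\le m(t).\tag{3}$$
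It then sets $t_{k+1}=t$ and switches to a schedule of weight $m(t)$.

The estimates below use only three consequences of this rule.

- **(P1)** $\mathbf I(t_k)\cdot\mathbf X(t_k)=m(t_k)$.
- **(P2)** Inequality (3) holds at $t=t_{k+1}$.
- **(P3)** If $M(t)=1$, then $m(t)\le\big(1+T_s/F(t)\big)\,\mathbf I(t)\cdot\mathbf X(t)$.

It therefore does not matter how ties are broken, whether (3) is tested while a switch is in progress, or whether the server pays for a switch when $\mathbf X=\mathbf 0$.

### 4.2 The Cost of Switching

**Lemma 2.** *On every sample path and for every $T$,*
$$\sum_{t<T}(1-M(t))\,x(t)\le5NDT_s\sum_{t<T}(1+x(t))^\alpha .$$
*Consequently $\langle(1-M)x\rangle\le5NDT_s\,u^\alpha$.*

*Proof.* Consider a completed interval. Put $\mathbf I=\mathbf I(t_k)$, $F=F(t_k)$ and $g=m(t_{k+1})-\mathbf I\cdot\mathbf X(t_{k+1})$. By (P1) and (1),
$$g\le(\mathbf I(t_{k+1})-\mathbf I)\cdot(\mathbf X(t_{k+1})-\mathbf X(t_k))\le DT_k .$$
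By (P2), $\mathbf I\cdot\mathbf X(t_{k+1})\le Fg$. Hence $m(t_{k+1})\le2Fg$, and (2) gives
$$x(t_{k+1})\le2NDF\,T_k.\tag{4}$$

Let $z$ be the minimum of $x$ over the interval. Both $x(t_k)$ and $x(t_{k+1})$ are at most $z+DT_k$. If $z\le DT_k$, then $x(t_{k+1})\le2DT_k$. Otherwise $\max\{1,x(t_k)\}\le2z$, so $F\le2z^\alpha$ in (4). In both cases,
$$x(t_{k+1})\le4ND\,T_k(1+z)^\alpha\le4ND\sum_{t=t_k}^{t_{k+1}-1}(1+x(t))^\alpha.\tag{5}$$

Each interval has at most $T_s$ lost slots, and $x(t)\le x(t_k)+DT_s$ in each of them. Therefore
$$\sum_{t<T}(1-M(t))\,x(t)\le T_s\sum_{k:\,t_k<T}x(t_k)+DT_s\,T .$$
Now use $x(t_0)=0$ and sum (5) over the disjoint intervals with $t_{k+1}<T$. This proves the first claim. The second follows from Jensen's inequality. ∎

### 4.3 The Steady State

The policy has memory, so the Markov chain underlying the system is
$$\xi(t)=(\mathbf X(t),\mathbf I(t),R(t),y(t)),$$
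where $R(t)$ is the remaining switching time. In statements about this chain, ties are broken by a fixed, possibly randomized, rule.

We recall a standard fact about countable Markov chains with a given initial law [12, Chapter 5]. The limit
$$\pi(\sigma)=\lim_{T\to\infty}\langle\mathbb 1\{\xi=\sigma\}\rangle$$
exists for each state $\sigma$. The measure $\pi$ is invariant, and its total mass is the probability that the chain enters a positive recurrent class.

The model does not force irreducibility. We therefore call the chain *positive recurrent* if it enters such a class with probability one, and we then call $\pi$ the *steady state*. For an irreducible chain these are the usual notions.

**Lemma 3.** *If $\langle x\rangle\le b<\infty$ for every $T$, then the chain is positive recurrent and $\mathbb E_\pi[x]\le b$.*

*Proof.* Fix integers $K,n\ge1$. Suppose that $x(t)\le K$ and $y(t)>K+Dn$. Then the current interval is more than $n$ slots old. Its schedule omits some queue, since otherwise it would be the only maximal schedule and $y$ would vanish identically. That queue has gone unserved for $n$ slots and still holds at most $K$ jobs. This has probability at most
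$$p_n=\sum_j\mathbb P\big(A_j(0)+\dots+A_j(n-1)\le K\big),$$
and $p_n\to0$ as $n\to\infty$. By Markov's inequality, the finite set of states $\{x\le K,\ y\le K+Dn\}$ has $\pi$-mass at least $1-b/K-p_n$. Letting $n\to\infty$ and then $K\to\infty$ shows that $\pi$ has mass one. Fatou's lemma gives $\mathbb E_\pi[x]\le b$. ∎

### 4.4 Proof of Throughput-Optimality

Below, $C$ denotes a constant that may change from line to line and depends only on $N$, $T_s$, $D$ and $w_{\max}=\max_iw_i$.

**Theorem 1.** *Let $\alpha\in(0,1)$, $\gamma=\min\{\alpha,1-\alpha\}$ and $\epsilon>0$. Under Q-BMW, for any set of schedules and every $T$,*
$$\langle|\mathbf Q|\rangle\le(C/\epsilon)^{1/\gamma}.$$
*Hence Q-BMW is throughput-optimal and the underlying chain is positive recurrent.*

*Proof.* Apply Lemma 1 to $Z=X_i$ with $\delta=\Delta X_i$. By (1),
$$\langle X_i(MI_i-\rho_i)\rangle\le w_iD^2/2+D .$$
Summing over $i$ and using (2), we get $\epsilon\langle m\rangle\le C+\langle m-M\,\mathbf I\cdot\mathbf X\rangle$. By (P3) and (2), it follows that
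$$\frac\epsilon N\langle x\rangle\le C+\langle(1-M)x\rangle+T_s\Big\langle\frac{\mathbf I\cdot\mathbf X}{F}\Big\rangle.\tag{6}$$

Lemma 2 bounds the middle term. In the last term, $F$ reflects the backlog at the start of the interval, so we must control how far a scheduled queue can rise above that level. Let
$$H_i(t)=I_i(t)\,\big(X_i(t)-y(t)-DT_s\big)^+ .$$
This vanishes at the start of each interval, so $H_i(t+1)\le(H_i(t)+\Delta X_i(t))^+$ for all $t$. If $H_i(t)>0$, then queue $i$ is scheduled, $X_i(t)\ge D$, and the interval is more than $T_s$ slots old, so $M(t)=1$. In that case (1) and (2) give $w_i\,\mathbb E[\Delta X_i(t)\mid\mathcal F_t]\le-\epsilon$. By Lemma 1,
$$\langle H_i\rangle\le\frac{w_iD^2}{2\epsilon}.$$

Put $c=N(1+DT_s)$. Since $N(y+DT_s)\le cF^{1/\alpha}$,
$$\mathbf I\cdot\mathbf X-\sum_iH_i\le\min\{x,\ cF^{1/\alpha}\}\le c\,x^{1-\alpha}F .$$
Dividing by $F\ge1$ and applying Jensen's inequality gives $\langle\mathbf I\cdot\mathbf X/F\rangle\le c\,u^{1-\alpha}+C/\epsilon$. Thus (6) becomes
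$$\epsilon u\le C\big(u^\alpha+u^{1-\alpha}+1/\epsilon\big)\le C\big(2u^{1-\gamma}+1/\epsilon\big).$$
Either $u^\gamma\le1/\epsilon$, or $1/\epsilon<u^\gamma\le u^{1-\gamma}$. In both cases,
$$\epsilon u^\gamma\le C.\tag{7}$$
This is the stated bound, and Lemma 3 gives positive recurrence. ∎

## 5 Queue Length Bound under Q-BMW

We now assume that one queue is served at a time. The schedules are then the unit vectors, and $\epsilon=1-\sum_i\rho_i$. Let $w_{\min}=\min_iw_i$ and
$$B=1+\frac{w_{\max}}{w_{\min}}\Big(7NDT_s+\frac{w_{\max}D^2}{2}\Big).$$
This constant depends on neither $\boldsymbol\lambda$ nor $\alpha$.

**Theorem 2.** *Suppose that one queue is served at a time, $\alpha\in[0,1)$ and $\epsilon>0$. Under Q-BMW, $\langle|\mathbf Q|\rangle\le(B/\epsilon)^{1/(1-\alpha)}$ for every $T$. The chain is positive recurrent, and in steady state*
$$\epsilon\,\mathbb E_\pi\big[|\mathbf Q|^{1-\alpha}\big]\le\epsilon\,\big(\mathbb E_\pi|\mathbf Q|\big)^{1-\alpha}\le B .$$

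*Proof.* Let $U=\sum_iw_iX_i$ be the workload. Let $\chi(t)$ be the indicator that $M(t)=0$ or that the scheduled queue has $X_i(t)<D$. Summing (1) over $i$ gives
$$\mathbb E[\Delta U(t)\mid\mathcal F_t]\le-\epsilon+\chi(t).$$
By Lemma 1, $\epsilon\langle U\rangle\le\langle\chi U\rangle+(w_{\max}D)^2/2$.

If $\chi(t)=1$ and $M(t)=1$, then (P3) gives $x(t)\le Nm(t)\le N(1+T_s)D$. Hence $\chi x\le(1-M)x+2NDT_s$. Since $w_{\min}x\le U\le w_{\max}x$, Lemma 2 yields
$$\epsilon\langle x\rangle\le\frac{w_{\max}}{w_{\min}}\Big(5NDT_s\,u^\alpha+2NDT_s+\frac{w_{\max}D^2}{2}\Big)\le(B-1)u^\alpha .$$
Adding $\epsilon\le u^\alpha$ and dividing by $u^\alpha$, we obtain
$$\epsilon u^{1-\alpha}\le B.\tag{8}$$
The steady-state claims follow from Lemma 3 and Jensen's inequality. ∎

**Remark 1.** Letting $\epsilon\downarrow0$ gives [1, Theorem 2]. The present statement also bounds the mean queue length, and it allows $\alpha=0$. With that choice the bias is the constant factor $1+T_s$, and $\mathbb E_\pi|\mathbf Q|\le B/\epsilon$. So when one queue is served at a time, a single fixed policy meets the definition of delay-optimality in [1].

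## 6 Waiting-Time-Based Biased Max-Weight Scheduling

We now use the arrival model of [1, Section 6]. Job $n$ of queue $i$ arrives in slot $a_i(n)$, with $0\le a_i(1)\le V_{\max}$, and can be served from the next slot on. The gaps $V_i(n)=a_i(n+1)-a_i(n)$ are i.i.d. in $\{0,\dots,V_{\max}\}$ with mean $1/\lambda_i$. The arrival streams are independent of each other and of the services.

Jobs leave each queue in order of arrival. If $\varphi_i(t)$ jobs have left queue $i$ before slot $t$, put
$$\widetilde W_i(t)=t-a_i(\varphi_i(t)+1)\ge-V_{\max},\qquad W_i(t)=\widetilde W_i(t)^+ .$$
Thus $W_i$ is the head-of-line waiting time. W-BMW is the policy of Section 4.1 with $\mathbf X=\mathbf W$. Its underlying chain is $(\widetilde{\mathbf W},\mathbf I,R,y)$.

**Theorem 3.** *Under these assumptions, Theorems 1 and 2 hold for W-BMW, with constants that depend only on $N$, $T_s$, $S_{\max}$ and $V_{\max}$.*

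*Proof.* The system can be run by revealing each gap $V_i(n)$ only when job $n$ departs. Let $\mathcal F_t$ be the history revealed in this way. Given $\mathcal F_t$, the gaps $V_i(n)$ with $n>\varphi_i(t)$ are still i.i.d. with their original law and are independent of $\mathbf S(t)$. Moreover,
$$\Delta\widetilde W_i(t)=1-\sum_{j=1}^{\hat S_i(t)}V_i(\varphi_i(t)+j).$$

We verify (1) with $D=NS_{\max}V_{\max}$ and $w_i=\rho_i\in[1/(S_{\max}V_{\max}),1]$. The display gives $|\Delta\mathbf W|\le D$ and $\Delta W_i\le1$. Suppose that $M(t)I_i(t)=1$ and $W_i(t)\ge D$. Then at least $S_{\max}$ jobs are waiting, so $\hat S_i(t)=S_i(t)$ and $\widetilde W_i(t+1)>0$. Hence
$$\rho_i\,\mathbb E[\Delta W_i(t)\mid\mathcal F_t]=\rho_i(1-\mu_i/\lambda_i)=\rho_i-1,$$
which proves (1).

The proofs of Lemma 2, (7) and (8) used only $\mathbf X(0)=\mathbf 0$, (1), (2) and (P1)–(P3), so they apply as written. Lemma 3 also holds. A queue left unserved for $n$ slots has $W_j\ge n-V_{\max}$, so we may take $p_n=0$ for $n>K+V_{\max}$.

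It remains to pass from $\mathbf W$ to $\mathbf Q$. We have
$$Q_i(t)=\min\Big\{q\ge0:\ \sum_{j=1}^qV_i(\varphi_i(t)+j)\ge W_i(t)\Big\},$$
and the sum at this stopping time is at most $W_i(t)+V_{\max}$. Wald's identity gives $\mathbb E[Q_i(t)\mid\mathcal F_t]\le\lambda_i(W_i(t)+V_{\max})$. Since $\lambda_i\le S_{\max}$,
$$\mathbb E\big[|\mathbf Q(t)|\,\big|\,\mathcal F_t\big]\le D\,(1+x(t)).$$
The conditional law of $\mathbf Q(t)$ depends only on $\mathbf W(t)$, so $\pi$ induces a steady state for $\mathbf Q$ in which the same inequality holds. The claimed bounds follow from (7) and (8), with $C$ and $B$ multiplied by $D$. ∎

## 7 Conclusion

Charging each switch to the preceding interval reduces the analysis of BMW to one-slot drifts. This gives throughput-optimality for general schedules when $\alpha\in(0,1)$. When one queue is served at a time, it gives a mean queue length of $O(\epsilon^{-1/(1-\alpha)})$ for $\alpha\in[0,1)$. Both conclusions hold for queue-length weights and, under the assumptions of Section 6, for waiting-time weights.
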